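# A short proof of minimax adaptive dimension reduction for regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the composite regression model of Paris (2014), whose main theorem states that a least-squares procedure adapts, up to a logarithmic factor, to an unknown reduced dimension $d$. We give a short and self-contained proof. One random variable controls the estimation error and both types of error in the selection of $d$. Its moments are bounded by one symmetrization and Hoeffding's inequality. The argument needs no oracle inequality, no contraction principle and no analysis of truncation bias. It also removes the logarithm: under the original assumptions, the original estimate has mean squared error $O(n^{-2\beta/(2\beta+d)})$.

**Index Terms** – Composite regression, adaptive estimation, least squares, offset process, metric entropy.

**AMS Classification** – 62G08, 62H12.

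**Contents** – 1 Introduction. 2 Model and statistical methodology. 3 Results. 4 Proofs. A Appendix.

## 1 Introduction

### 1.1 Dimension reduction in a composite model

The minimax mean squared error for a $\beta$-Hölder regression function of $p$ variables is of order $n^{-2\beta/(2\beta+p)}$ (Stone, 1982). Faster rates are possible for compositions $g\circ h$ (see, e.g., Horowitz and Mammen, 2007; Juditsky et al., 2009; Baraud and Birgé, 2014). In the model of Paris (2014), $g$ is $\beta$-Hölder, while $h$ may be irregular but takes its values in a subspace of unknown dimension $d$. The main result of that paper, Theorem 3.5, gives an estimate with mean squared error of order at most
$$\big((\ln n)^\alpha/n\big)^{2\beta/(2\beta+d)},\qquad \alpha>2 .$$

The original proof has two separate halves. The risk in a fixed dimension is derived from an oracle inequality of Koltchinskii (2006), which rests on local Rademacher complexities and Talagrand's concentration inequality. The selection of the dimension is analyzed with a uniform deviation inequality from Györfi et al. (2002). Both tools require bounded responses, so each half also contains a computation of truncation bias.

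### 1.2 A proof based on one inequality

Let $r$ be the regression function, $\mu$ the design distribution, $M_n$ the empirical squared error and $\mathcal F_\ell$ the model of dimension $\ell$. We study only the variable
$$Z_\ell=\sup_{f\in\mathcal F_\ell}\Big\{\tfrac12\|f-r\|_\mu^2-M_n(f)+M_n(r)\Big\}.\tag{1.1}$$

**Our approach** – The simplification comes from three observations.

1. If $Z_p$ is below the selection threshold and no response is truncated, then the selected dimension is $d$ and the loss is at most $2Z_d$. This is a deterministic fact, and it replaces the second half of the original proof.
2. An exact identity symmetrizes the whole expression in (1.1) at once. It applies to the untruncated responses, so there is no bias to estimate.
3. The symmetrized supremum is subadditive in the observations. We may therefore group the observations by the size of the response and treat each group as bounded. This step also removes the logarithm.

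The closest earlier method is that of Liang et al. (2015), who replace localization by a Rademacher process with a negative quadratic offset. We borrow this idea, and Lemma 4.2 is a version of their Lemmas 6 and 7, proved by the classical chaining of Dudley (1967). The symmetrization is a variant of theirs and of Lemma 5 in Zhivotovskiy and Hanneke (2018). Shifted processes such as (1.1) go back to Wegkamp (2003) and Lecué and Mitchell (2012).

The risk bounds of Liang et al. (2015) do not directly give what is needed here. Their bound in expectation assumes bounded noise and uses two contraction arguments, one for the linear term and one for the quadratic term. Their deviation bound requires a lower isometry condition. Our proof uses none of these.

The grouping of observations is related to the multiplier inequality of Han and Wellner (2019), which integrates over the levels of a noise independent of the design. Kuchibhotla and Patra (2022) treat dependent noise with bounded conditional variance, by peeling and truncation. The present model assumes neither independence nor bounded conditional variance. Our contribution is the combination of the three observations above, which to our knowledge is new, and the sharper rate that follows from it.

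### 1.3 Organization of the paper

Section 2 recalls the setting and the procedure. Section 3 states the results, and Section 4 proves them. The Appendix proves the classical entropy bound for Hölder balls, so that Hoeffding's inequality is the only concentration or entropy result taken from the literature.

## 2 Model and statistical methodology

The model and the estimates in this section are those of Paris (2014).

### 2.1 The model

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^p$. Write $P$ for its law and $r(x)=\mathbb E(Y|X=x)$. Fix positive constants $\beta,L,R,\tau,B$ and a probability measure $\mu$ on $\mathcal X$. The Euclidean norm is denoted $\|\cdot\|$, and the norm of $\mathbb L^2(\mu)$ is denoted $\|\cdot\|_\mu$.

Let $\mathcal H$ be a class of maps $h:\mathcal X\to\mathbb R^p$ with $\sup_x\|h(x)\|<R$. Let $\mathcal G$ consist of the functions $g:\mathbb R^p\to\mathbb R$ with
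$$\|g\|_\beta:=\max_{|\nu|\le\lfloor\beta\rfloor}\sup_z|\partial^\nu g(z)|+\max_{|\nu|=\lfloor\beta\rfloor}\sup_{z\ne z'}\frac{|\partial^\nu g(z)-\partial^\nu g(z')|}{\|z-z'\|^{\beta-\lfloor\beta\rfloor}}\le L,$$
where $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. For $1\le\ell\le p$, put
$$\mathcal H_\ell=\{h\in\mathcal H:\dim\operatorname{span}h(\mathcal X)\le\ell\},\qquad \mathcal F_\ell=\{g\circ h:g\in\mathcal G,\ h\in\mathcal H_\ell\}.$$
The classes $\mathcal F_\ell$ increase with $\ell$, and their elements are bounded by $L$. The model $\mathcal D$ is the set of laws $P$ for which
$$X\sim\mu,\qquad \mathbb Ee^{\tau|Y|}\le B,\qquad r\in\mathcal F_p .$$

For a class $\mathcal C$, let $H(\varepsilon,\mathcal C)$ be the supremum, over finitely supported probability measures $Q$ on $\mathcal X$, of the logarithm of its $\varepsilon$-covering number in $\mathbb L^2(Q)$. The following assumptions will be used.

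**Assumption (A).** *Each $\mathcal F_\ell$ is compact in $\mathbb L^2(\mu)$.*

**Assumption (E$_\ell$).** *For some $C_\ell>0$ and $0<s_\ell\le\ell/\beta$, we have $H(\varepsilon,\mathcal H_\ell)\le C_\ell\,\varepsilon^{-s_\ell}$ for every $\varepsilon>0$.*

We keep the usual conventions that the minimizers below exist and that minimizers and suprema are measurable.

### 2.2 The reduced dimension

The reduced dimension is $d=\min\{\ell:r\in\mathcal F_\ell\}$, where membership is understood up to $\mu$-null sets. We fix a version of $r$ that lies in $\mathcal F_d$. With $R_\ell=\inf_{f\in\mathcal F_\ell}\mathbb E(Y-f(X))^2$ and $\min\emptyset=+\infty$, define
$$\Delta=\min\{R_\ell-R_p:R_\ell>R_p\},\qquad \mathcal D(\underline\delta)=\{P\in\mathcal D:\Delta\ge\underline\delta\}.$$
By Pythagoras' theorem, $R_\ell-R_p=\inf_{f\in\mathcal F_\ell}\|f-r\|_\mu^2$. Under (A), this number is positive for $\ell<d$. Hence
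$$\|f-r\|_\mu^2\ge\Delta\qquad\text{whenever }f\in\mathcal F_\ell\text{ and }\ell<d.\tag{2.1}$$

### 2.3 Estimation of the regression function

Write
$$M_n(f)=\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2,$$
and let $M_n^T(f)$ be the same expression with $Y_i\mathbf 1\{|Y_i|\le T\}$ in place of $Y_i$. Given positive parameters $T_n,a_n,\delta_n$, the procedure is
$$\hat r_\ell\in\arg\min_{f\in\mathcal F_\ell}M_n^{T_n}(f),\qquad \hat R_\ell=\inf_{f\in\mathcal F_\ell}M_n^{a_n}(f),$$
$$\hat d=\min\{\ell:\hat R_\ell\le\hat R_p+\delta_n\},\qquad \hat r=\hat r_{\hat d}.$$
Its risk is $\mathbb E(\hat r(X)-r(X))^2=\mathbb E\|\hat r-r\|_\mu^2$.

## 3 Results

The letter $C$ denotes a constant that may vary between occurrences. It may depend on $p,\beta,L,R,\tau,B$, on the constants in (E$_\ell$) and on the exponents $q,\vartheta,\alpha,u,u'$ below. It never depends on $n$ or $P$. For a random variable $V$, we write $\|V\|_{\mathbb L^q}=(\mathbb E|V|^q)^{1/q}$.

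### 3.1 Moments of $Z_\ell$

If $r\in\mathcal F_\ell$, then $Z_\ell\ge0$, and (1.1) gives
$$\tfrac12\|f-r\|_\mu^2\le M_n(f)-M_n(r)+Z_\ell\qquad\text{for all }f\in\mathcal F_\ell.\tag{3.1}$$

**Theorem 3.1.** *Fix $\ell\in\{1,\dots,p\}$ and $q\ge1$. Assume $\beta\ge1$, $\beta>\ell/2$ and* (E$_\ell$). *For every $n\ge1$ and every $P\in\mathcal D$ with $r\in\mathcal F_\ell$,*
$$\|Z_\ell\|_{\mathbb L^q}\le C\,n^{-2\beta/(2\beta+\ell)}.$$

**Remark** – If no $|Y_i|$ exceeds $T_n$, then $M_n(\hat r_\ell)\le M_n(r)$. Thus (3.1) and Markov's inequality give
$$\mathbb E\|\hat r_\ell-r\|_\mu^2\le2\,\mathbb EZ_\ell+4L^2nBe^{-\tau T_n}.$$
For $T_n=(\ln n)^{\alpha/2}$ with $\alpha>2$, this proves Theorem 3.1 of Paris (2014) without its logarithmic factor.

### 3.2 Dimension adaptivity of $\hat r$

**Theorem 3.2.** *Assume $\beta\ge1$, $\beta>p/2$,* (A), *and* (E$_\ell$) *for every $\ell$. Take $T_n=(\ln n)^{\alpha/2}$, $a_n=n^u$ and $\delta_n=n^{-u'}$, where*
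$$\alpha>2,\qquad u>0,\qquad 0<u'<\frac{2\beta}{2\beta+p}.$$
*Fix $\vartheta>0$. For every $n\ge2$ and every $P\in\mathcal D$ with $\Delta>4\delta_n$,*
$$\mathbb P(\hat d\ne d)\le Cn^{-\vartheta}\qquad\text{and}\qquad\mathbb E\big(\hat r(X)-r(X)\big)^2\le Cn^{-2\beta/(2\beta+d)}.$$
*In particular, for every $\underline\delta>0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal D(\underline\delta)}n^{2\beta/(2\beta+d)}\,\mathbb E\big(\hat r(X)-r(X)\big)^2<+\infty.\tag{3.2}$$

**Remarks** – (1) This contains Theorem 3.5 of Paris (2014). That theorem has the same assumptions on the model and asserts (3.2) with the smaller factor $(n/(\ln n)^\alpha)^{2\beta/(2\beta+d)}$. It requires $u,u'>0$ and $(u+u')(2+p/\beta)+2u<1$. These conditions force $u'<\beta/(2\beta+p)$, so they imply ours.

(2) The rate in (3.2) matches the minimax lower bound for known $d$ given, under a nondegeneracy condition on the design, in Theorem 3.2 of Paris (2014). That lower bound is a separate statement, which we neither use nor reprove.

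## 4 Proofs

### 4.1 Proof of Theorem 3.1

Throughout this subsection, the assumptions of Theorem 3.1 hold, and
$$s=\frac\ell\beta\in(0,2),\qquad\gamma=\frac s{2+s}=1-\frac{2\beta}{2\beta+\ell}.$$
An $\varepsilon$-net of a set is a *subset* that comes within distance $\varepsilon$ of each of its points. A cover by balls of radius $\varepsilon/2$ yields an $\varepsilon$-net of no larger cardinality. The first lemma is the standard covering argument for compositions, also used by Paris (2014).

**Lemma 4.1.** *There is a constant $A\ge1$ such that, for every finitely supported $Q$ and every $\varepsilon\in(0,1]$, the class $\mathcal F_\ell$ has an $\varepsilon$-net in $\mathbb L^2(Q)$ with at most $\exp(A\varepsilon^{-s})$ elements.*

**Proof** – Let $\eta=\varepsilon/(1+\sqrt pL)$. By (E$_\ell$), the class $\mathcal H_\ell$ has an $\eta$-net in $\mathbb L^2(Q)$ with at most $\exp(C\eta^{-s})$ elements.

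For each $h$ in this net, there is a linear isometry $O:\mathbb R^\ell\to\mathbb R^p$ with $h(\mathcal X)\subset O([-R,R]^\ell)$. By the chain rule, $\|g\circ O\|_\beta\le C$ for all $g\in\mathcal G$. Theorem A.1 therefore gives an $\eta$-net of $\{g\circ h:g\in\mathcal G\}$, in the uniform norm, with at most $\exp(C\eta^{-s})$ elements.

Since $\beta\ge1$, every $g\in\mathcal G$ is $\sqrt pL$-Lipschitz. The union of the latter nets is thus a net of $\mathcal F_\ell$ of radius $\sqrt pL\eta+\eta=\varepsilon$. □

**Lemma 4.2.** *Fix $m\ge1$ and points $x_1,\tilde x_1,\dots,x_m,\tilde x_m$ in $\mathcal X$. Put*
$$\rho_i(f,f')^2=(f-f')^2(x_i)+(f-f')^2(\tilde x_i).$$
*Let $K\ge1$, and let $\psi_1,\dots,\psi_m:\mathcal F_\ell\to\mathbb R$ satisfy $\psi_i(r)=0$ and $|\psi_i(f)-\psi_i(f')|\le K\rho_i(f,f')$. If $\sigma_1,\dots,\sigma_m$ are independent uniform signs, then*
$$U=\sup_{f\in\mathcal F_\ell}\sum_{i=1}^m\Big(\sigma_i\psi_i(f)-\tfrac14\rho_i(f,r)^2\Big)$$
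*satisfies $\|U\|_{\mathbb L^q}\le CK^2m^\gamma$, where $C$ depends only on $A$, $s$ and $q$.*

**Proof** – Write $S(f)=\sum_i\sigma_i\psi_i(f)$ and $\rho^2=\sum_i\rho_i^2$. The inequality of Hoeffding (1963) states that $\mathbb P(\sum_i\sigma_ic_i>z\|c\|)\le e^{-z^2/2}$ for $c\in\mathbb R^m$ and $z>0$. Hence
$$\mathbb P\big(S(f)-S(f')>zK\rho(f,f')\big)\le e^{-z^2/2}.\tag{4.1}$$

Let $b=(2m)^{\gamma/2}$, so that $1\le b\le\sqrt{2m}$ and $(\sqrt{2m}/b)^s=b^2$. Apply Lemma 4.1 to the empirical measure of the $2m$ points, whose $\mathbb L^2$ distance is $\rho/\sqrt{2m}$. For each $k\ge0$, we obtain a $2^{-k}b$-net $N_k$ of $(\mathcal F_\ell,\rho)$ with $\ln|N_k|\le A2^{ks}b^2$. Set $N_{-1}=\{r\}$.

Fix $t\ge8A$. By (4.1) and a union bound, the inequalities
$$S(f)-S(f')\le K\sqrt t\,2^{ks/2}b\,\rho(f,f'),\qquad k\ge0,\ f\in N_k,\ f'\in N_{k-1},\tag{4.2}$$
all hold outside an event of probability at most
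$$\sum_{k\ge0}\exp\big((2A-t/2)2^{ks}b^2\big)\le\sum_{k\ge0}\exp\big(-2^{ks}t/4\big)\le Ce^{-t/4}.$$

Suppose that (4.2) holds. Given $f\in\mathcal F_\ell$, choose $f_k\in N_k$ with $\rho(f,f_k)\le2^{-k}b$ for $k\ge0$, and put $f_{-1}=r$. Then
$$\rho(f_0,r)\le\rho(f,r)+b,\qquad\rho(f_k,f_{k-1})\le3\cdot2^{-k}b\quad(k\ge1).$$
Moreover, $S(r)=0$, and $S(f_k)\to S(f)$ because each $\psi_i$ is Lipschitz. Summing (4.2) along the sequence $(f_k)$ gives
$$S(f)\le K\sqrt t\,b\Big(\rho(f,r)+3b\sum_{k\ge0}2^{-k(1-s/2)}\Big)\le\tfrac14\rho(f,r)^2+CK^2b^2t .$$
The last step uses $s<2$, $K\sqrt t\ge1$ and $xy\le x^2+y^2/4$.

We have shown that $\mathbb P(U>CK^2b^2t)\le Ce^{-t/4}$ for all $t\ge8A$. Since $U\ge0$ and $b^2=(2m)^\gamma$, integrating this tail bound proves the lemma. □

**Proof of Theorem 3.1** – As $\mathbb L^q$ norms increase with $q$, we may assume $\gamma q\ge1$.

*Symmetrization.* Let $(\tilde X_i,\tilde Y_i)_{i\le n}$ be an independent copy of the sample, and let $\tilde{\mathbb E}$ denote expectation over this copy alone. For $f\in\mathcal F_\ell$, write $v=f-r$ and define
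$$\phi_f(x,y)=2\big(y-r(x)\big)v(x)-\tfrac34v(x)^2,\qquad\psi_i(f)=\phi_f(X_i,Y_i)-\phi_f(\tilde X_i,\tilde Y_i).$$
Define $\rho_i$ as in Lemma 4.2, from the points $X_i$ and $\tilde X_i$. Since $\mathbb E(Y-r(X)|X)=0$, we have $\tilde{\mathbb E}\phi_f(\tilde X_i,\tilde Y_i)=-\frac34\|v\|_\mu^2$. Therefore
$$\begin{aligned}\tilde{\mathbb E}\Big[\psi_i(f)-\tfrac14\rho_i(f,r)^2\Big]&=\tfrac12\|v\|_\mu^2+2\big(Y_i-r(X_i)\big)v(X_i)-v(X_i)^2\\&=\tfrac12\|f-r\|_\mu^2-\big(Y_i-f(X_i)\big)^2+\big(Y_i-r(X_i)\big)^2 .\end{aligned}$$
Summing over $i$ and taking the supremum over $f$, we get
$$0\le nZ_\ell\le\tilde{\mathbb E}W,\qquad\text{where}\quad W=\sup_{f\in\mathcal F_\ell}\sum_{i=1}^n\Big(\psi_i(f)-\tfrac14\rho_i(f,r)^2\Big).$$

Take independent uniform signs $\sigma_i$, independent of both samples. For $I\subset\{1,\dots,n\}$, set
$$U(I)=\sup_{f\in\mathcal F_\ell}\sum_{i\in I}\Big(\sigma_i\psi_i(f)-\tfrac14\rho_i(f,r)^2\Big),$$
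so that $U(\emptyset)=0$. Exchanging $(X_i,Y_i)$ with $(\tilde X_i,\tilde Y_i)$ changes the sign of $\psi_i$, and preserves both $\rho_i$ and the joint law of the samples. Hence $W$ has the law of $U(\{1,\dots,n\})$. By Jensen's inequality,
$$n\|Z_\ell\|_{\mathbb L^q}\le\|U(\{1,\dots,n\})\|_{\mathbb L^q}.\tag{4.3}$$

*Grouping.* On $[-2L,2L]$, the map $w\mapsto2(y-r(x))w-\frac34w^2$ has derivative at most $2|y|+5L$ in absolute value. Consequently,
$$|\psi_i(f)-\psi_i(f')|\le K_i\,\rho_i(f,f'),\qquad K_i=\big\lceil2|Y_i|+2|\tilde Y_i|+10L\big\rceil,$$
where $\lceil\cdot\rceil$ is the usual ceiling. Also, $\psi_i(r)=0$.

For $j\ge1$, let $I_j=\{i:K_i=j\}$ and $\pi_j=\mathbb P(K_1=j)$. Since $\mathbb Ee^{\tau(|Y_1|+|\tilde Y_1|)}\le B^2$, Markov's inequality gives $\pi_j\le Ce^{-\tau j/2}$. The sets $I_j$ do not depend on the signs, so Lemma 4.2 applies to each of them conditionally on the two samples. Using $(|I_j|/n)^{\gamma q}\le|I_j|/n$, we obtain
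$$\mathbb E\,U(I_j)^q\le Cj^{2q}\,\mathbb E|I_j|^{\gamma q}\le Cj^{2q}n^{\gamma q}\pi_j .$$
Finally, $U(\{1,\dots,n\})\le\sum_jU(I_j)$. By (4.3) and Minkowski's inequality,
$$n\|Z_\ell\|_{\mathbb L^q}\le Cn^\gamma\sum_{j\ge1}j^2\pi_j^{1/q}\le Cn^\gamma .$$
Since $\gamma-1=-2\beta/(2\beta+\ell)$, the theorem follows. □

### 4.2 Proof of Theorem 3.2

Consider the event
$$\Omega=\Big\{\max_{i\le n}|Y_i|\le\min(T_n,a_n)\Big\}\cap\{Z_p\le\delta_n\}.$$
By Markov's inequality and Theorem 3.1, for every $q\ge1$,
$$\mathbb P(\Omega^c)\le nBe^{-\tau\min(T_n,a_n)}+Cn^{-q\left(\frac{2\beta}{2\beta+p}-u'\right)}.$$
Now $\min(T_n,a_n)/\ln n\to\infty$, and $q$ is arbitrary. Hence $\mathbb P(\Omega^c)\le Cn^{-\vartheta}$ for every $\vartheta>0$.

On $\Omega$, no response is truncated. Thus $\hat R_\ell=M_n(\hat r_\ell)=\min_{\mathcal F_\ell}M_n$ for all $\ell$, and in particular $\hat R_p\le\hat R_d\le M_n(r)$. We apply (3.1) three times on this event.

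*(i) We have $\hat d\le d$.* Taking $\ell=p$ and $f=\hat r_p$ gives $M_n(r)\le\hat R_p+Z_p$. Hence $\hat R_d\le\hat R_p+\delta_n$.

*(ii) We have $\hat d\ge d$.* By the definition of $\hat d$, we have $M_n(\hat r)\le\hat R_p+\delta_n\le M_n(r)+\delta_n$. Taking $\ell=p$ and $f=\hat r$ gives
$$\|\hat r-r\|_\mu^2\le2(\delta_n+Z_p)\le4\delta_n<\Delta .$$
Since $\hat r\in\mathcal F_{\hat d}$, inequality (2.1) excludes $\hat d<d$.

*(iii) We have $\|\hat r-r\|_\mu^2\le2Z_d$.* Indeed, $\hat r=\hat r_d$ by (i) and (ii), so $M_n(\hat r)\le M_n(r)$. Take $\ell=d$ and $f=\hat r$.

Steps (i) and (ii) give $\mathbb P(\hat d\ne d)\le\mathbb P(\Omega^c)\le Cn^{-\vartheta}$. The loss never exceeds $4L^2$. Step (iii), Theorem 3.1 and the choice $\vartheta=1$ therefore give
$$\mathbb E\|\hat r-r\|_\mu^2\le2\,\mathbb EZ_d+4L^2\,\mathbb P(\Omega^c)\le Cn^{-2\beta/(2\beta+d)}.$$
The constant can be taken independent of $d$, which has only $p$ possible values. Finally, $4\delta_n<\underline\delta$ for all large $n$, which yields (3.2). □

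## A Appendix

### A.1 Entropy of Hölder balls

We include a proof of the following classical bound for completeness. No novelty is claimed for it.

**Theorem A.1** (Kolmogorov and Tikhomirov, 1959). *Let $\mathcal C$ be a set of functions $g:\mathbb R^\ell\to\mathbb R$ with $\|g\|_\beta\le M$. For $\eta\in(0,1]$, it has an $\eta$-net, in the uniform norm on $[-R,R]^\ell$, with at most $\exp(C\eta^{-\ell/\beta})$ elements. Here $C$ depends only on $\ell,\beta,M$ and $R$.*

**Proof** – Suppose that $\mathcal C'\subset\mathcal C$ has diameter at most $\delta$, where $0<\delta\le2M$. By Taylor's formula, we can divide $[-R,R]^\ell$ into at most $C\delta^{-\ell/\beta}$ cubes, on each of which every $g\in\mathcal C$ is within $\delta/8$ of its Taylor polynomial of degree $\lfloor\beta\rfloor$ at the center.

On a given cube, the polynomials coming from $\mathcal C'$ form a set of uniform diameter at most $2\delta$, in a space whose dimension depends only on $\ell$ and $\beta$. By comparison of volumes, this set splits into at most $C$ parts of diameter at most $\delta/4$. Classify the elements of $\mathcal C'$ by the part they occupy on each cube. This gives at most $\exp(C\delta^{-\ell/\beta})$ classes, each of diameter at most $\delta/4+2\delta/8=\delta/2$.

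Start from $\mathcal C$ and repeat this subdivision for $\delta=2M,M,M/2,\dots$, as long as $\delta>\eta$. The exponents form a geometric series with sum at most $C\eta^{-\ell/\beta}$. Choosing one element in each final class gives the net. □
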